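# WASSERSTEIN SINGULAR VECTORS NEED NOT BE UNIQUE: UNIVERSALITY FOR CONNECTED GEOMETRIES, RIGIDITY FOR CLUSTERED ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein singular vectors (WSV) equip the samples and the features of a data matrix with metrics that define each other through optimal transport. They exist whenever the matrix is unlumpable, and small spread certifies that the two metrics describe nearly the same space. Whether an unlumpable matrix determines this space was left open. We show that it does not. Take any finite list of connected compact metric spaces of diameter at most one, and replace their distances by the square roots. For every accuracy, a single positive unlumpable matrix has exact WSV pairs approximating all spaces on the list, on both sides and with arbitrarily small spread. Each pair becomes the only solution, up to scale, after an arbitrarily small reweighting of the samples. The square root is forced for positive unlumpable matrices, and connectedness cannot be dropped: two solutions for an unlumpable matrix that both have separated clusters are bi-Lipschitz equivalent, with constants depending only on the separations. The matrices are specially constructed, by a method that prescribes the WSV map through the sample weights. A separate example on five states contradicts a uniqueness theorem stated for constant-curvature metrics of Markov chains.

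## 1 INTRODUCTION

To say that a representation contains a circle is to make a statement about a metric. Without labels, that metric has to come from the activations. Huizing et al. (2022) proposed a way to obtain it. Samples are compared by optimal transport over the features, features are compared by optimal transport over the samples, and the two metrics are required to be consistent. A solution is a pair of Wasserstein singular vectors.

Anonymous (2026) developed this into a theory of interpretable feature geometry. They prove that a solution exists for every *unlumpable* matrix, meaning one that factors through no nontrivial partition of its rows and columns. For such a matrix no solution is degenerate. They also prove that the feature geometry mirrors the sample geometry when the features have small spread. To speak of *the* geometry of a representation, one more fact is needed: the solution should be unique up to scale. They observe this numerically and leave it open, together with stability. There is good reason to expect it. Unlumpability looks like the irreducibility hypothesis of a Perron–Frobenius theorem, and uniqueness is stated for the analogous Markov chain problem by Völlering (2017).

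Uniqueness fails already for the $5\times5$ circulant matrix with first row $(4,0,1,1,1)$. This leads to the question of how much two solutions can differ. If all solutions shared a shape, conclusions about circles and spheres would survive.

We prove that they need not share a shape. One unlumpable matrix can have a solution that is nearly a circle, another that is nearly a sphere, and a third that is nearly a tree. All three can pass the spread certificate to any prescribed accuracy. Unlumpability does constrain solutions that have separated clusters.

The paper establishes the following.

- **Rigidity.** All solutions for an unlumpable $m\times n$ matrix are determined by at most $\lfloor\min(m,n)/2\rfloor$ fixed entries, and this bound is attained. Two solutions of equal diameter with separated clusters are bi-Lipschitz equivalent, with constants given by the separations (Section 2).
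- **Programming.** Reweighting a fixed set of samples realizes a prescribed map from an explicit family, exactly on any finite set of metrics with strict triangle inequalities, and keeps the matrix unlumpable (Section 3).
- **Universality.** Any finite list of connected compact spaces of diameter at most one, with square-root distances, is approximated by small-spread solutions for one unlumpable matrix. Along a path of unlumpable matrices the solution can jump from one of these to another (Section 4).

## 2 THE SOLUTIONS FOR AN UNLUMPABLE MATRIX

We follow the notation of Anonymous (2026). Let $X$ and $Y$ be finite sets with at least two points each. Let $\pi$ be a probability distribution on $X\times Y$ with positive marginals $\mu_X,\mu_Y$, row conditionals $\varphi_x\in\mathcal P(Y)$ and column conditionals $\psi_y\in\mathcal P(X)$. An *eigen-pair* is a nonzero pair $d=(d_X,d_Y)$ of pseudometrics such that, for some $\lambda\ge0$,

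$$\mathcal W_2^{d_Y}(\varphi_x,\varphi_{x'})=\lambda\,d_X(x,x'),\qquad \mathcal W_2^{d_X}(\psi_y,\psi_{y'})=\lambda\,d_Y(y,y')\tag{1}$$

for all $x,x',y,y'$. In the squared coordinate $v=d^2$ this reads $T_\pi(v)=\lambda^2v$, where $T_\pi$ lists the optimal transport costs $\mathsf{OT}^{v_Y}(\varphi_x,\varphi_{x'})$ and $\mathsf{OT}^{v_X}(\psi_y,\psi_{y'})$.

**Notation.** For a metric $v$ on a finite set and a vector $\xi$ with sum zero, put

$$\|\xi\|_v=\min\Big\{\sum J(z,z')v(z,z') : J\ge0,\ \xi=\sum J(z,z')(\delta_z-\delta_{z'})\Big\}=\max_{f\ 1\text{-Lipschitz}}\langle f,\xi\rangle.\tag{2}$$

The equality is Kantorovich–Rubinstein duality, and $\mathsf{OT}^v(\nu,\nu')=\|\nu-\nu'\|_v$ (Villani, 2003, §1.2). We call $J$ a *flow* for $\xi$. The *gap* of a finite metric space is the largest $\gamma$ for which the space splits into two nonempty parts with all cross distances at least $\gamma$.

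**Lumpings.** A *lumping* is a pair of equivalence relations on $X$ and $Y$ such that equivalent rows give equal mass to each class of columns, and equivalent columns give equal mass to each class of rows. The coupling is *unlumpable* if in every lumping the two relations are both equality or both total. We use Theorems 1 and 2 of Anonymous (2026): an unlumpable coupling has an eigen-pair with $0<\lambda\le1$, and each of its eigen-pairs consists of genuine metrics and has $\lambda>0$.

**What all solutions share.**

**Theorem 1** (Rigidity)**.** *Let $\pi$ be unlumpable and let $d,d'$ be eigen-pairs.*

*(a) They have the same eigenvalue. The pairs of points at which $d'/d$ attains its maximum form a connected graph on $X$ and a connected graph on $Y$.*

*(b) There is a set of at most $\lfloor\min(|X|,|Y|)/2\rfloor$ pairs of points, depending only on $\pi$, such that $d=d'$ whenever they agree on this set.*

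*(c) On both sides, $d'\le\dfrac{\operatorname{diam}(d'_Y)}{\operatorname{gap}(d_Y)}\,d$. The same bound holds with $X$ in place of $Y$.*

*(d) If all entries of $\pi$ are positive, then $d_X^2$ and $d_Y^2$ are metrics.*

The proof, in Section A, is a maximum principle. Optimal plans never leave the set of pairs on which $d'/d$ is largest, so the connected components of that set form a lumping. This stops short of uniqueness because the largest and the smallest ratio can be attained on two connected graphs with no edge in common.

**A first counterexample.**

**Proposition 1** (Cyclic couplings)**.** *Let $p\ge5$ be prime, $X=Y=\mathbb Z_p$ and $0<\theta<1$. The coupling*

$$\pi(x,y)\ \propto\ \theta+\mathbf 1[y=x]-\theta\,\mathbf 1[y=x+1]$$

*is unlumpable. For every translation-invariant metric $v$ with $v(0,1)=\operatorname{diam}(v)$, the pair $(\sqrt v,\sqrt v)$ is an eigen-pair, with $\lambda^2=(1+\theta)/(1+(p-1)\theta)$.*

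The values $v(0,2),\dots,v(0,\frac{p-1}2)$ can be chosen freely between $v(0,1)/2$ and $v(0,1)$. So the bound in Theorem 1(b) is attained. The matrix in the introduction is the case $p=5$, $\theta=1/3$.

## 3 PROGRAMMING THE EIGEN-MAP

Proposition 1 relies on symmetry and produces only homogeneous spaces. For arbitrary shapes we need to control the eigen-map itself. Given a metric $v$ on $Y$, let

$$\Psi_\pi(v)(y,y')=\mathsf{OT}^{\,w}(\psi_y,\psi_{y'}),\qquad w(x,x')=\|\varphi_x-\varphi_{x'}\|_v,$$

be the result of one round trip through the samples.

**Detours.** Fix an orientation of each two-element set $e=\{a,b\}\subseteq Y$, and write $\beta_e=\delta_a-\delta_b$ and $v(e)=v(a,b)$. For two different pairs $e,\tau$ define the *detour cost*

$$c_v(e,\tau)=\tfrac12\big(\|\beta_e+\beta_\tau\|_v+\|\beta_e-\beta_\tau\|_v\big)-v(e)\ \ge\ 0.\tag{3}$$

It is the extra cost of moving mass along $\tau$, in a random direction, when mass is already moving along $e$.

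**Definition 1** (Programs)**.** A *program* is a nonnegative matrix $C(e,\tau)$ indexed by different pairs $e,\tau$ of $Y$. It acts on metrics by

$$\Phi_C(v)(e)=\sum_{\tau\ne e}C(e,\tau)\,c_v(e,\tau).$$

It is *connected* if, for every $e$, the edges $\{e\}\cup\{\tau:C(e,\tau)>0\}$ form a connected graph on $Y$. It is *full* if all its entries are positive. A metric is *strict* if every triangle inequality among three distinct points is strict.

**Theorem 2** (Programming)**.** *Let $|Y|=n\ge3$. Let $\mathcal C$ be a finite set of connected programs, $\mathcal V$ a finite set of strict metrics on $Y$, $\mu^0\in\mathcal P(Y)$ and $0<\varepsilon\le1/2$. There are a finite set $X$, a surjection $z:X\to Y$, constants $\alpha\ge(1-\varepsilon)^2$ and $\theta>0$, and couplings $(\pi_C)_{C\in\mathcal C}$ with the following properties. Let $\pi$ be any convex combination of these couplings, and let $C$ be the same combination of the programs.*

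*(a) The coupling $\pi$ has positive entries and is unlumpable.*

*(b) For every metric $v$ on $Y$,*
$$\Psi_\pi(v)\le\alpha v+\theta\,\Phi_C(v),\tag{4}$$
*with equality for $v\in\mathcal V$.*

*(c) The rows $\varphi_x$ do not depend on the combination. Neither do the moments $\sum_x\mu_X(x)\varphi_x^{\otimes r}$ for $r<n(n-1)$.*

*(d) We have $\varphi_x(z(x))\ge1-\varepsilon$ for all $x$, and $z_*\mu_X=\mu_Y$, and $\|\mu_Y-\mu^0\|_1\le\varepsilon$.*

Section B gives the proof. A sample consists of one dominant feature and a faint background of independently drawn features. With these weights every metric satisfies $\Psi_\pi(v)=\alpha v$, because the transport from $\psi_a$ to $\psi_b$ runs along lines parallel to $\delta_a-\delta_b$. We then add high-order finite differences to the weights. Their steps are chosen so that, for each pair $e$, a small amount of mass must change lines in prescribed directions $\beta_\tau$.

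**Corollary 1** (Fixed points of programs)**.** *In Theorem 2, suppose that $v\in\mathcal V$ and $\Phi_C(v)=v$. Then*

$$d_Y^2=v,\qquad d_X^2(x,x')=\lambda^{-2}\|\varphi_x-\varphi_{x'}\|_v,\qquad\lambda^4=\alpha+\theta\tag{5}$$

*is an eigen-pair of $\pi$. If $C$ is full, it is the only eigen-pair up to scale. Every strict metric is fixed by some full program.*

In particular, any two strict metrics on $n\ge3$ features are, up to scale, the unique squared feature metrics of two couplings with the same rows and the same co-activation moments of all orders below $n(n-1)$.

## 4 UNIVERSALITY

**The certificate.** Given an eigen-pair, let $\rho(x,y)=\mathcal W_2^{d_X}(\psi_y,\delta_x)$, and let $\iota(y)$ minimize $\rho(\cdot,y)$. The maximal radius, the covering radius and the mean spread of the columns are given by

$$\rho^Y_{\max}=\max_y\rho(\iota(y),y),\qquad\eta_Y=\max_x\min_yd_X(x,\iota(y)),$$

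$$\bar\sigma_Y^2=\tfrac12\sum_{y,x,x'}\mu_Y(y)\psi_y(x)\psi_y(x')\,d_X(x,x')^2.$$

Theorem 3 of Anonymous (2026) bounds the Gromov–Hausdorff distance between $(X,d_X)$ and $(Y,\lambda d_Y)$ by $\rho^Y_{\max}+\eta_Y$. It bounds their order-one Gromov–Wasserstein distance (Mémoli, 2011) by $\sqrt2\,\bar\sigma_Y$. There are mirror quantities and bounds for the rows.

**One matrix, many shapes.**

**Theorem 3** (Universality)**.** *Let $(M_j,r_j)$, $j=1,\dots,k$, be connected compact metric spaces of diameter at most one, with Borel probability measures $\nu_j$, and let $\varepsilon>0$. There is an unlumpable coupling $\pi$ with positive entries, and there are eigen-pairs $d^1,\dots,d^k$ of $\pi$ with eigenvalue $\lambda\ge1-\varepsilon$, such that the following hold for every $j$.*

*(a) Both $(X,d^j_X,\mu_X)$ and $(Y,d^j_Y,\mu_Y)$ lie within $\varepsilon$ of $(M_j,\sqrt{r_j},\nu_j)$, in Gromov–Hausdorff and in Gromov–Wasserstein distance.*

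*(b) Computed in $d^j$, the maximal radius, the covering radius and the mean spread are at most $\varepsilon$, for the columns and for the rows.*

*(c) There is a coupling $\pi_j$ with the same row conditionals as $\pi$ such that, for every $0<t\le1$, the coupling $(1-t)\pi+t\pi_j$ is unlumpable and has $d^j$ as its only eigen-pair up to scale.*

The proof is in Section C. We place the features along a closed chain that moves slowly through $M_1\times\dots\times M_k$. On them we lay edge-disjoint connected graphs $S_I$, one for each $I\subseteq\{1,\dots,k\}$. Their edges are all very short, but those of $S_I$ are relatively long in the geometries $j\in I$. The program expresses each edge of $S_I$ through other edges of $S_I$, and it is free to use all pairs for the remaining distances. Each graph is connected, which makes the matrix unlumpable. No graph refers to another, which leaves their relative scales undetermined. These scales select the shape.

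**Instability.** Follow the segments from $\pi_1$ to $\pi$ and from $\pi$ to $\pi_2$. Only the frequencies of the samples change, and every coupling on the way is positive and unlumpable. The unique solution is $d^1$ before the path reaches $\pi$, and $d^2$ afterwards.

Discarding a null set of matrices does not remove this discontinuity. Normalized pseudometric pairs form a compact set, and (1) passes to limits. So every normalized eigen-pair of a coupling near $(1-t)\pi+t\pi_j$ is near the normalization of $d^j$. Each neighbourhood of $\pi$ therefore contains, for each $j$, a nonempty open set on which all solutions are close to $d^j$ up to scale.

**The hypotheses.** The square root in Theorem 3 is forced by Theorem 1(d). Connectedness is also necessary, in the following sense.

**Proposition 2** (Disconnected spaces)**.** *Let $(M,r)$ be a disconnected compact metric space of diameter at most one. There are a connected compact space $(M',r')$ of diameter one and an $\varepsilon>0$ such that no unlumpable coupling has two eigen-pairs whose feature sides are within Gromov–Hausdorff distance $\varepsilon$ of $(M,\sqrt r)$ and $(M',\sqrt{r'})$.*

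Thus a compact space of diameter at most one can share an unlumpable matrix with each connected one, to every accuracy, exactly when it is connected.

## 5 RELATED WORK

**Wasserstein singular vectors.** Huizing et al. (2022) prove uniqueness for large regularization. They also give an a posteriori test, namely that the optimal plans link all pairs into one strongly connected graph. Their example of non-uniqueness is block-diagonal, with solutions that vanish inside the blocks, and it is excluded by unlumpability. Auffenberg et al. (2025) obtain uniqueness for regularized maps under contraction hypotheses. Anonymous (2026) supply the existence theory and the duality theorem used here, and pose the question that we answer.

**Eigendistances of Markov chains.** Völlering (2017) studies metrics of constant curvature in the sense of Ollivier (2009), and notes that product chains can have several. His Theorem 3.8, in the arXiv version, states uniqueness for finite algebraically irreducible chains, which are the chains with no nontrivial lumping. The chain $P(x,\cdot)=\varphi_x$ of Proposition 1 is a counterexample, as Section A.2 verifies. It also contradicts the implication (a)⇒(c) of his Theorem 3.7, which says that every symmetric coupling of such a chain is irreducible off the diagonal. Li & Münch (2024) prove that a discrete Ollivier–Ricci flow with surgery converges to constant curvature.

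**Methods.** That eigenvectors of a convex or concave monotone map are determined by their values on critical classes is known from Markov decision theory (Schweitzer & Federgruen, 1978; Akian & Gaubert, 2003). Theorem 1(b) combines this principle with the observation that each class spans both sides. Products of finite differences with vanishing line sums are the switching components of discrete tomography (Hajdu & Tijdeman, 2001). We tilt their steps so that the line sums become prescribed, widely separated transport problems. The coupling of multinomial laws that moves a single particle is standard, and the potentials are extended by McShane's formula (McShane, 1934).

## 6 OUTLOOK

**Theory.** The couplings of Theorem 3 are special. They have many more samples than features, and each sample is dominated by one feature. We do not determine the codimension of the set of matrices with several solutions. In particular, we do not know whether a jump can survive every small perturbation of a path of matrices.

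**Application.** Small spread certifies that the two sides of a computed pair agree. Even together with unlumpability, it does not certify that the matrix determines their shape. Our results do not say how often this matters for trained representations. They show that attributing a shape to a representation requires a separate check of uniqueness, such as the test of Huizing et al. (2022), and of sensitivity to the sample weights.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Sections A–C give the proofs, which have not been machine-checked.

## A PROOFS FOR SECTION 2

### A.1 Proof of Theorem 1

Put $v=d^2$ and $w=d'^2$, with eigenvalues $\lambda,\lambda'$. We regard $v$ and $w$ as positive vectors indexed by the pairs of rows and the pairs of columns. For each pair $e$, choose a $v$-optimal plan between its two conditionals. Let $M(e,\tau)$ be the mass that this plan puts on the unordered pair $\tau$ of the other side. Then

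$$Mv=\lambda^2v,\qquad Mw\ge\lambda'^2w.$$

Call a nonempty set $S$ of pairs *closed* for $M$ if $e\in S$ and $M(e,\tau)>0$ imply $\tau\in S$.

**Lemma 1** (Closed sets span)**.** *A closed set forms a connected graph on $X$ and a connected graph on $Y$.*

*Proof.* Partition $X$ and $Y$ into the connected components of $S$. For $e\in S$ the chosen plan moves mass only within components, so the two conditionals of $e$ give equal mass to each component. By transitivity the two partitions form a lumping. They are not both discrete, because $S$ is nonempty. So both are total. □

*Part (a).* Let $t=\max w/v$ be attained at $e$. Then

$$\lambda'^2t\,v(e)\le(Mw)(e)\le t\,(Mv)(e)=\lambda^2t\,v(e).\tag{6}$$

Hence $\lambda'\le\lambda$, and by symmetry $\lambda'=\lambda$. Equality in (6) now shows that the maximizers of $w/v$ form a closed set. Lemma 1 applies.

*Part (b).* A *class* is a minimal closed set for some eigen-pair $v$ and some choice of $M$. Let $S$ be a class and $w$ the square of any eigen-pair. Applying (6) with the maximum taken over $S$ shows that the maximizers in $S$ form a closed set. By minimality, $w/v$ is constant on $S$. So any two eigen-pairs are proportional on every class.

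By Lemma 1 a class contains at least $|Y|-1$ of the $\binom{|Y|}2$ pairs of columns, and likewise for rows. A maximal family of disjoint classes therefore has at most $\min(|X|,|Y|)/2$ members. Pick one pair from each member.

If $v$ and $w$ agree on these pairs, they agree on all members. The maximizers of $w/v$ contain a class, which meets a member by maximality. Thus $\max w/v=1$. Exchanging $v$ and $w$ gives $v=w$.

*Part (c).* By (a), some maximizer of $d'/d$ crosses the partition that realizes the gap. At that pair the ratio is at most $\operatorname{diam}(d'_Y)/\operatorname{gap}(d_Y)$. The argument on $X$ is the same.

*Part (d).* Let $\hat v$ be the pair of shortest-path metrics of $v$, which is the largest pseudometric pair below $v$. By (2), $T_\pi(\hat v)$ is a pseudometric pair. It lies below $T_\pi(v)=\lambda^2v$, so $T_\pi(\hat v)\le\lambda^2\hat v$.

Suppose that $t=\max v/\hat v>1$, and let the maximum be attained at $e$. Every $\hat v$-optimal plan $\gamma$ for $e$ satisfies

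$$\lambda^2v(e)\le\langle\gamma,v\rangle\le t\langle\gamma,\hat v\rangle\le t\lambda^2\hat v(e)=\lambda^2v(e).$$

So $\gamma$ has mass off the diagonal, and all of that mass lies on pairs with $v=t\hat v$.

Since $\hat v$ is a metric pair, some optimal plan leaves the common mass of the two conditionals in place. Its diagonal entries are positive because $\pi$ is positive. Take an off-diagonal entry $(z_0,z_r)$ in its support and a simple $v$-shortest path $z_0,\dots,z_r$. Remove the same small mass from $(z_0,z_r)$ and from each $(z_i,z_i)$ with $0<i<r$, and add that mass to each $(z_{i-1},z_i)$ with $1\le i\le r$. The marginals and the $\hat v$-cost are unchanged. The new optimal plan charges the steps of a shortest path, on which $v=\hat v$. This is a contradiction, so $v=\hat v$. □

### A.2 Proof of Proposition 1

With $Z=1+(p-1)\theta$ and $x\ne x'$,

$$Z(\varphi_x-\varphi_{x'})=(\delta_x+\theta\delta_{x'+1})-(\delta_{x'}+\theta\delta_{x+1}).\tag{7}$$

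Sending $x$ to $x'$ and $x'+1$ to $x+1$ costs $(1+\theta)v(x,x')$. Every other plan between these two measures exchanges the destinations of some mass. Per unit this changes the cost by $2v(0,1)-2v(x,x')\ge0$. Hence $\|\varphi_x-\varphi_{x'}\|_v=(1+\theta)v(x,x')/Z$. The columns satisfy (7) with the shift $-1$ in place of $+1$. This proves (1).

Now let $x\sim_Xx'$ in a lumping. The two measures in (7) agree on all classes of $Y$. Since $\theta<1$, the class of $x$ in $Y$ must contain $x'$. It follows that $x+1\sim_Yx'+1$ as well. In the same way $y\sim_Yy'$ implies $y\sim_Xy'$. So the two relations coincide and are translation invariant. Since $p$ is prime, they are trivial. □

The same computations apply to the chain $P(x,\cdot)=\varphi_x$. It has no nontrivial lumping, and every $v$ in the proposition is a $1$-Wasserstein eigendistance. The coupling given by the plan above preserves $\pm(x-x')$ until the two walkers meet, so it is not irreducible off the diagonal. For $\theta<1/(p-3)$ we have $P(x,x)>1/2$, so Völlering's Assumption 1 holds by his Lemma 2.1.

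## B PROOFS FOR SECTION 3

Section B.1 constructs the samples and Section B.2 their weights. Sections B.3 and B.4 compute the transport costs from above and from below. Section B.5 excludes lumpings.

We use one formula repeatedly. Solving the transport problem with two sources and two sinks gives, for $e=\{a,b\}$ and $\kappa\ge1$,

$$\|\kappa\beta_e+\delta_{c'}-\delta_c\|_v=(\kappa-1)v(e)+\min\{v(a,b)+v(c,c'),\ v(a,c)+v(b,c')\}.\tag{8}$$

The points need not be distinct. In particular,

$$c_v(\{a,b\},\{a,c\})=\tfrac12\big(v(a,c)+v(b,c)-v(a,b)\big).\tag{9}$$

### B.1 The samples

Choose a positive $\mu\in\mathcal P(Y)$ with $\|\mu-\mu^0\|_1\le\varepsilon$, and choose $0<s<\varepsilon/2$, such that $s$ and $n-1$ of the coordinates of $\mu$ are algebraically independent over $\mathbb Q$. Then no nonzero homogeneous polynomial with coefficients in $\mathbb Q(s)$ vanishes at $\mu$.

Let $N$ be a multiple of $n$, to be fixed below, and let $K=(1-2s)N/s$. Let $\Delta_N$ be the set of nonnegative integer vectors on $Y$ with sum $N$. Let $P_N$ be the multinomial law on $\Delta_N$ with parameter $\mu$. The samples and their rows are

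$$X=\{x=K\delta_z+u:\ z\in Y,\ u\in\Delta_N\},\qquad\varphi_x=\tfrac sN\,x+s\mu.$$

Since $K>N$, the point $x$ determines $z=z(x)$ and $u$. The rows are distinct and positive, and $\varphi_x(z(x))\ge1-2s$.

The *base weights* are $\mu_*(x)=\mu(z)P_N(u)$. They satisfy $\sum_x\mu_*(x)\varphi_x=\mu$. For any weights $\mu_X$ with this property, the coupling $\pi(x,y)=\mu_X(x)\varphi_x(y)$ has $\mu_Y=\mu$, and

$$\psi_a-\psi_b=\tfrac sN\,h_e\,\mu_X,\qquad h_e(x):=\frac{x_a}{\mu(a)}-\frac{x_b}{\mu(b)}.$$

Therefore $\Psi_\pi(v)(e)$ is $(s/N)^2$ times the least cost of a flow for $h_e\mu_X$, when an edge $(x,x')$ costs $\|x-x'\|_v$.

The identity $P_N(u)u_a/\mu(a)=NP_{N-1}(u-\delta_a)$ gives

$$h_e\mu_*=K\sum_{u\in\Delta_N}P_N(u)\big(\delta_{K\delta_a+u}-\delta_{K\delta_b+u}\big)+N\sum_{z,\ u\in\Delta_{N-1}}\mu(z)P_{N-1}(u)\big(\delta_{K\delta_z+u+\delta_a}-\delta_{K\delta_z+u+\delta_b}\big).\tag{10}$$

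Call $(x,x')$ a *line edge* if $x-x'$ is a positive multiple of $\beta_e$. Equation (10) is a flow along line edges, with first moment $(K^2+N)\beta_e$. It is positive on every edge with $x-x'=\beta_e$ inside a block $K\delta_z+\Delta_N$.

### B.2 The weights

A *step function* $t$ assigns to each pair $e$ either $t(e)=0$ or $t(e)=\beta_\tau$ with $\tau\ne e$. Each program $C\in\mathcal C$ receives its own step functions, of two kinds.

- For each $(e,\tau)$ with $C(e,\tau)>0$, the *simple* step function has $t(e)=\beta_\tau$ and is zero elsewhere.
- For each nonempty proper $B\subset Y$, the *cut* step function has $t(e)=0$ if $e$ crosses from $B$ to its complement. Otherwise $t(e)=\beta_\tau$ for some crossing $\tau$ with $C(e,\tau)>0$. Such a $\tau$ exists because $C$ is connected.

List all of them as $t_1,t_2,\dots$. Number the pairs by a bijection $e\mapsto j(e)\in\{1,\dots,\binom n2\}$. Fix $z_0\in Y$ and put $\omega=\mathbf 1-n\delta_{z_0}$. For a large integer $L$ define

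$$g_{i,e}=L^{j(e)}\beta_e+t_i(e),\qquad o_i=K\delta_{z_0}+\tfrac Nn\mathbf 1+iL^{n^2}\omega,$$

$$w_i=\delta_{o_i}*\mathop{\ast}_e\big(\delta_{2g_{i,e}}-2\delta_{g_{i,e}}+\delta_0\big),\tag{11}$$

where $*$ denotes convolution. The signed measure $w_i$ is a finite difference of order $n(n-1)\ge6$. It annihilates all polynomials of lower degree.

Fix $e$. The *anchors* of $w_i$ are the points $p=o_i+\sum_{e'\ne e}k_{e'}g_{i,e'}$ with $k_{e'}\in\{0,1,2\}$. Put $|\xi|_e=\sum_{y\notin e}|\xi_y|$ and $\xi(B)=\sum_{y\in B}\xi_y$.

**Lemma 2** (Separation)**.** *For all large $L$, independently of $N$, the following hold.*

*(i) For every $e$, anchors $p,p'$ with different indices $(i,k)$ satisfy $|p-p'|_e\ge L/2$.*

*(ii) For every nonempty proper $B$, the function $x\mapsto x(B)$ takes disjoint sets of values on the supports of different $w_i$.*

*Proof.* Points belonging to $i\ne i'$ differ by $(i-i')L^{n^2}\omega+O(L^{n^2-1})$. Since $|\omega|_e\ge1$ and $|\omega(B)|\ge1$, this proves (ii), and (i) in the case $i\ne i'$. If $i=i'$, let $e'$ be the pair with the largest number at which $k$ and $k'$ differ. Then $p-p'$ is a nonzero integer multiple of $L^{j(e')}\beta_{e'}$ plus $O(L^{j(e')-1})$. Since $|\beta_{e'}|_e\ge1$, (i) follows. □

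Fix $L$ large enough for Lemma 2 and for one further requirement in Section B.4, which depends only on $\mathcal V$. Then take $N$ so large that $x-K\delta_{z_0}$ has all entries at least $3$ for every point $x$ occurring in (11). These points lie in the block $K\delta_{z_0}+\Delta_N$. Their coordinates are positive and belong to $\mathbb Q(s)$, so

$$h_e(x)\ne0\quad\text{for every pair }e\text{ and every point }x\text{ occurring in (11)}.\tag{12}$$

Write $g=g_{i,e}$. For an anchor $p$ of $w_i$, let $\kappa_p\ne0$ be its coefficient in the convolution (11) with the factor for $e$ omitted. Since $h_e$ is linear,

$$h_ew_i=\sum_p\kappa_p\Big[h_e(p+2g)\big(\delta_{p+2g}-\delta_{p+g}\big)-h_e(p)\big(\delta_{p+g}-\delta_p\big)\Big].\tag{13}$$

By (12), this is a sum of *dipoles* $A(\delta_x-\delta_{x'})$ with $A>0$ and $x-x'=\pm g$, two for each anchor. Let $A_i(e)>0$ be the sum of their weights. The first moment of $h_ew_i$ vanishes, because $w_i$ annihilates quadratic polynomials. So each of the two signs carries total weight $A_i(e)/2$.

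For $C\in\mathcal C$ we now choose multipliers $m_i\ge0$. They are zero on the step functions of the other programs, and small and positive on the cut step functions of $C$. On the simple step functions of $C$ they are chosen to make up the difference in

$$\sum_{i:\ t_i(e)=\beta_\tau}m_iA_i(e)=C(e,\tau)\qquad\text{for all }e\ne\tau.\tag{14}$$

Define $\pi_C$ by the weights

$$\mu_X=\mu_*+\theta_0\sum_im_iw_i.$$

A convex combination of these couplings has the same form. It satisfies (14) for the combined program, and for each $B$ it gives a positive multiplier to some cut step function for $B$. The multipliers range over a compact set, so each smallness condition on $\theta_0>0$ below can be met for all combinations at once.

For small $\theta_0$ the weights are positive. Parts (c) and (d) of Theorem 2 follow from the vanishing moments of the $w_i$. We set

$$\alpha=(s/N)^2(K^2+N)=(1-2s)^2+s^2/N,\qquad\theta=(s/N)^2\theta_0.$$

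### B.3 A flow

Fix $e$. For a dipole of $h_ew_i$ with $x-x'=\pm g_{i,e}$, put $x''=x'+\beta_e\pm t_i(e)$. This point lies in the same block, and

$$\delta_x-\delta_{x'}=(\delta_{x''}-\delta_{x'})+(\delta_x-\delta_{x''}).$$

Call $(x'',x')$ a *cross edge*. The difference $x-x''$ is an integer multiple of $\beta_e$, and the block contains all lattice points between $x$ and $x''$. So the last term is a signed sum of edges with difference $\beta_e$ inside the block. The flow (10) is positive on these edges. For small $\theta_0$, we obtain a nonnegative flow for $h_e\mu_X$ that consists of the cross edges and of line edges.

Put $W=\theta_0\sum_im_iA_i(e)$. The two signs have equal weight, so the cross edges have first moment $W\beta_e$ and cost

$$\theta_0\sum_im_iA_i(e)\cdot\tfrac12\big(\|\beta_e+t_i(e)\|_v+\|\beta_e-t_i(e)\|_v\big).$$

The total first moment is still $(K^2+N)\beta_e$. The remaining edges are all line edges, so they cost $(K^2+N-W)\,v(e)$. By (3) and (14), the total cost is

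$$(K^2+N)\,v(e)+\theta_0\,\Phi_C(v)(e).$$

Multiplying by $(s/N)^2$ proves the inequality (4) for every metric $v$.

### B.4 A potential

Let $v\in\mathcal V$. We construct a $1$-Lipschitz function $F$ on $X$ with $F(x)-F(x')=\|x-x'\|_v$ on every edge $(x,x')$ of the flow. By (2), the flow is then optimal and equality holds in (4).

*The reduced cost.* For $\xi$ with sum zero put

$$U(\xi)=\max\{\langle f,\xi\rangle:\ f\text{ is }1\text{-Lipschitz on }(Y,v),\ \langle f,\beta_e\rangle=v(e)\}\le\|\xi\|_v.$$

We claim that

$$U(\beta_e\pm\beta_\tau)=\|\beta_e\pm\beta_\tau\|_v.\tag{15}$$

By (8), the function $\kappa\mapsto\|\kappa\beta_e\pm\beta_\tau\|_v$ is affine with slope $v(e)$ on $[1,\infty)$. An optimal $f$ at $\kappa=2$ defines a supporting line of this function at an interior point of that interval. So $\langle f,\beta_e\rangle=v(e)$, and $f$ is also optimal at $\kappa=1$. This proves (15).

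Let $f_0(y)=\frac12(v(y,b)-v(y,a))$. It is admissible in the definition of $U$. Since $v$ is strict, $f_0(y)-f_0(y')<v(y,y')$ for every ordered pair of distinct points other than $(a,b)$. Hence there is a $\gamma>0$ such that $f_0$ stays admissible when its values outside $e$ are changed by at most $\gamma$. It follows that

$$D(\xi):=U(\xi)-\langle f_0,\xi\rangle\ \ge\ \gamma\,|\xi|_e.\tag{16}$$

The function $D$ is sublinear, and it is unchanged when a multiple of $\beta_e$ is added to $\xi$. In particular $D(\pm g_{i,e})=D(\pm t_i(e))\le2\operatorname{diam}(v)$.

*Local definition.* Each anchor $p$ has a triple $p,\ p+g,\ p+2g$, which carries two dipoles. Define $G$ on the triple by $G(p)=0$ and by $G(x)-G(x')=D(x-x')$ for both dipoles $A(\delta_x-\delta_{x'})$. Each increment of $G$ in direction $g$ lies in $[-D(-g),D(g)]$. Hence

$$G(x)-G(x')\le D(x-x')\tag{17}$$

for any two points of the triple, and $|G|\le4\operatorname{diam}(v)$.

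For points of different triples, Lemma 2 and (16) give $D(x-x')\ge\gamma(L/2-8)$. We require $L$ to be so large that this exceeds $8\operatorname{diam}(v)$, for all $e$ and all $v\in\mathcal V$. Then the triples are disjoint, and (17) holds on their union $Q$.

*Extension.* Extend $G$ to $X$ by

$$G(x)=\min_{q\in Q}\{G(q)+D(x-q)\}.$$

This preserves (17), and $G$ is constant along lines parallel to $\beta_e$. The function $F(x)=\langle f_0,x\rangle+G(x)$ satisfies

$$F(x)-F(x')\le U(x-x')\le\|x-x'\|_v,$$

with equality throughout on line edges. For the cross edge of a dipole we have $G(x'')=G(x)$. Therefore

$$F(x'')-F(x')=\langle f_0,x''-x'\rangle+D(x''-x')=U(\beta_e\pm t_i(e))=\|x''-x'\|_v,$$

where the last step is (15), or is immediate if $t_i(e)=0$. This proves Theorem 2(b).

### B.5 Unlumpability

Consider a lumping $(\sim_X,\sim_Y)$ of $\pi$.

*The relation $\sim_Y$ is equality.* The rows are distinct, so $\sim_X$ is equality too.

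*The relation $\sim_Y$ is neither equality nor total.* Some proper class $B$ contains a pair $e$. The function $x\mapsto x(B)$ is constant on the classes of $\sim_X$. So $h_e\mu_X$ has mass zero on each level set of this function. The same holds for $h_e\mu_*$ by (10), because $\beta_e(B)=0$. By Lemma 2(ii), it then holds for each $h_ew_i$ with $m_i>0$.

Choose such an $i$ for which $t_i$ is a cut step function for $B$. Then $g_{i,e'}(B)\ne0$ for every pair $e'$: the value is $\pm L^{j(e')}$ if $e'$ crosses the cut, and $\pm1$ otherwise. So exactly one term in the expansion of (11) maximizes $x(B)$, and its coefficient is $1$. If $x^*$ is the corresponding point, the level set of $x^*$ has mass $h_e(x^*)$. This is nonzero by (12), a contradiction.

*The relation $\sim_Y$ is total.* Each class $A$ of $\sim_X$ satisfies $\sum_{x\in A}h_e(x)\mu_X(x)=0$ for all $e$. We show that for the base weights these equations force $A=\varnothing$ or $A=X$. Since $X$ has finitely many subsets, the same is then true for small $\theta_0$.

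Let $A_z=\{u:K\delta_z+u\in A\}$. For the base weights the equation reads

$$K\big(P_N(A_a)-P_N(A_b)\big)+\sum_z\mu(z)\sum_{u\in A_z}P_N(u)h_e(u)=0.$$

Since $K\notin\mathbb Q(\mu)$, the two terms vanish separately. The difference $P_N(A_a)-P_N(A_b)$ is a homogeneous polynomial in $\mu$ with integer coefficients. It is therefore the zero polynomial, and $A_a=A_b$. So all the sets $A_z$ equal one set $A'$.

The second term is now $(\partial_a-\partial_b)P_N(A')$, with derivatives taken in $\mu$. It too is the zero polynomial, for all $a,b$. Thus $P_N(A')$ is constant as $\mu$ ranges over $\mathcal P(Y)$. At a vertex of $\mathcal P(Y)$ its value is $0$ or $1$. Hence $A'=\varnothing$ or $A'=\Delta_N$, and $\sim_X$ is total.

This completes the proof of Theorem 2. □

### B.6 Proof of Corollary 1

Equality in (4) gives $\Psi_\pi(v)=(\alpha+\theta)v$, so (5) solves (1).

Let $C$ be full, and let $w$ be the squared feature metric of any eigen-pair. By Theorem 1(a) and (d), $w$ is a metric with $\Psi_\pi(w)=(\alpha+\theta)w$. Then (4) gives $w\le\Phi_C(w)$, that is,

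$$\Big(1+\sum_\tau C(e,\tau)\Big)w(e)\le\tfrac12\sum_\tau C(e,\tau)\big(\|\beta_e+\beta_\tau\|_w+\|\beta_e-\beta_\tau\|_w\big).$$

For $v$ this is an equality. Scale $w$ so that $w\le v$, with equality at some pair. At any pair $e$ with $w(e)=v(e)$, the display forces $\|\beta_e\pm\beta_\tau\|_w=\|\beta_e\pm\beta_\tau\|_v$ for all $\tau\ne e$.

If $\tau$ shares a point with $e$, one of these two equations says $w(e)+w(\tau)=v(e)+v(\tau)$. So equality spreads from $e$ to all adjacent pairs, and hence $w=v$. The sample metric is then determined by (1).

Finally, let $v$ be strict. By (9), $\sum_\tau c_v(e,\tau)>0$ for each $e$. The full program $C(e,\tau)=v(e)/\sum_{\tau'}c_v(e,\tau')$ fixes $v$. □

## C PROOFS FOR SECTION 4

### C.1 A program that fixes all the shapes

Give $M=M_1\times\dots\times M_k$ the maximum metric. We regard each $r_j$ as a pseudometric on $M$.

**Lemma 3** (A common program)**.** *Let $0<\varepsilon\le1/2$. There are a finite set $Y$ with $|Y|\ge3$, a map $q:Y\to M$ with $\varepsilon$-dense image, strict metrics $v_1,\dots,v_k\le1$ on $Y$, and a connected program $C_0$ such that, for every $j$ and all $y,y'$,*

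$$|v_j(y,y')-r_j(q(y),q(y'))|\le\varepsilon,\qquad\Phi_{C_0}(v_j)=v_j.$$

*Proof.* Put $R=1/\varepsilon$ and $\Gamma(t)=t/(1+\varepsilon t)$. On $[0,\infty)$ the function $\Gamma$ is increasing, strictly concave and $1$-Lipschitz. Choose $\delta>0$ with

$$3R\delta\le\varepsilon,\qquad2R\delta\le2\Gamma(\varepsilon)-\Gamma(2\varepsilon).\tag{18}$$

*Step 1: the graphs.* Let $A_4$ be the lattice of vectors in $\mathbb Z^5$ with sum zero. Its *roots* are $\zeta_{il}=\delta_i-\delta_l$ for $i\ne l$. The word length with respect to the roots is $|\xi|=\frac12\|\xi\|_1$. Let $\Lambda$ be the direct sum of one copy of $A_4$ for each $I\subseteq\{1,\dots,k\}$. Give it the norms

$$\|\xi\|_j=\sum_I\ell_j(I)\,|\xi_I|,\qquad\ell_j(I)=\begin{cases}R\delta,&j\in I,\\ \delta,&j\notin I.\end{cases}$$

Choose a homomorphism $\chi:\Lambda\to\mathbb Z$ that is injective on the finite set $\{\sum_I|\xi_I|\le3R\}$, for instance by sending a basis to powers of a large integer. Let $Y=\mathbb Z_p$ for a prime $p$ so large that $\chi$ remains injective on this set modulo $p$. Two more lower bounds on $p$ appear below.

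Let $S_I$ be the set of pairs $\{y,y+\chi(\zeta)\}$ with $\zeta$ a root of the copy $I$. These sets are pairwise disjoint. The formula

$$g_j(y,y')=\min\{\|\xi\|_j:\chi(\xi)\equiv y'-y\}$$

defines the path metric in which the edges of $S_I$ have length $\ell_j(I)$. By injectivity,

$$g_j(y,y+\chi(\xi))=\|\xi\|_j\qquad\text{whenever }\|\xi\|_j\le3R\delta.\tag{19}$$

*Step 2: the metrics.* Since $M$ is compact and connected, it contains an $\varepsilon$-dense closed chain $m_0,m_1,\dots,m_T=m_0$ with steps of length at most $\delta$. For $0\le y<p$ put $q(y)=m_{\lfloor yT/p\rfloor}$. For large $p$, the map $q$ visits the whole chain and sends the two ends of each edge of each $S_I$ to points at distance at most $\delta$.

Write $\tilde r_j(y,y')=r_j(q(y),q(y'))$. Then $\tilde r_j\le g_j$. Define

$$u_j=\max\{\tilde r_j,\ \min(\varepsilon,g_j)\},\qquad v_j=\Gamma(u_j).$$

The metric $u_j$ takes values in $[\delta,1]$ off the diagonal. It satisfies $u_j\le g_j$, with equality if $g_j\le\varepsilon$ or $u_j<\varepsilon$. By strict concavity, $v_j$ is a strict metric. The inequalities $\tilde r_j\le u_j\le\tilde r_j+\varepsilon$ and $u_j-\varepsilon\le v_j\le u_j$ give $|v_j-\tilde r_j|\le\varepsilon$.

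*Step 3: the cone of lengths.* Put $V(e)=(v_1(e),\dots,v_k(e))$. On $S_I$ it equals $V_I=(\Gamma(\ell_j(I)))_j$. The vectors $V_I$ are the vertices of the cube $[\Gamma(\delta),\Gamma(R\delta)]^k$. We claim that if $e$ lies in no $S_I$, then $V(e)$ is in the interior of the cone they generate.

First, $u_j\le Ru_l$ for all $j,l$. Indeed, if $g_l\ge\varepsilon$, then $u_j\le1\le Ru_l$. Otherwise $u_j\le g_j\le Rg_l=Ru_l$.

If $e$ lies in no $S_I$, then $u_l(e)>\delta$ for every $l$. The ratio $\Gamma(Rt)/\Gamma(t)$ is strictly decreasing in $t$, so

$$\frac{v_j(e)}{v_l(e)}\le\frac{\Gamma(Ru_l(e))}{\Gamma(u_l(e))}<\frac{\Gamma(R\delta)}{\Gamma(\delta)}\qquad\text{for all }j,l.$$

Thus a positive multiple of $V(e)$ lies in the open cube, which proves the claim.

We now define $C_0$ row by row. Fix $e=\{a,b\}$. Call $\tau$ *separated* from $e$ if

$$v_j(a,c)+v_j(b,c')\ge v_j(e)+v_j(\tau)$$

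for all $j$ and for both labellings $\tau=\{c,c'\}$. By (8), a separated pair has $c_{v_j}(e,\tau)=v_j(\tau)$.

*Step 4: the row of a pair in no $S_I$.* The number of points in a $g_j$-ball of radius $\varepsilon$ is bounded independently of $p$. So for large $p$, each $S_I$ contains an edge $\tau_I$ whose ends are at $u_j$-distance at least $\varepsilon$ from $a$ and $b$, for every $j$.

Label $\tau_I=\{c,c'\}$ in either way, and put $A=u_j(a,c)$ and $B=u_j(b,c')$. Then

$$v_j(e)+v_j(\tau_I)\le\Gamma(A+B)+2R\delta\le\Gamma(A)+\Gamma(B).$$

The last step uses (18) and the fact that $\Gamma(A)+\Gamma(B)-\Gamma(A+B)$ increases in each variable. So $\tau_I$ is separated from $e$.

By Step 3, for small $\kappa>0$ there are coefficients $b_I\ge0$ with

$$V(e)-\kappa\sum_{\tau\ne e}\big(c_{v_j}(e,\tau)\big)_j=\sum_Ib_IV_I.$$

Set $C_0(e,\tau)=\kappa+\sum_Ib_I\mathbf 1[\tau=\tau_I]$. This row is positive, and $\Phi_{C_0}(v_j)(e)=v_j(e)$ for every $j$.

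*Step 5: the row of a pair in $S_I$.* All roots in this step belong to the copy $I$. After relabelling its five coordinates, $b=a+\chi(\zeta_{12})$. Let $\mathcal T$ be the set of edges of $S_I$ that are disjoint from $e$ and whose root is supported on $\{3,4,5\}$. Let $\tau_0=\{a,a+\chi(\zeta_{13})\}$. The pairs $e$ and $\tau_0$ span a triangle of $S_I$, so (9) gives $c_{v_j}(e,\tau_0)=v_j(e)/2$.

We show that every $\tau=\{c,c'\}\in\mathcal T$ is separated from $e$. Put $\ell=\ell_j(I)$, and suppose that $v_j(a,c)+v_j(b,c')<2\Gamma(\ell)$. By symmetry we may assume $u_j(a,c)<\ell$. Then $c=a+\chi(\xi)$ with $\|\xi\|_j<\ell$, which forces $\xi_I=0$. Now

$$c'-b=\chi(\xi+\zeta\pm\zeta_{12})$$

for a root $\zeta$ supported on $\{3,4,5\}$. The argument of $\chi$ has norm $\|\xi\|_j+2\ell\le3R\delta$. By (18) and (19), $u_j(b,c')\ge2\ell$. Since $c\ne a$, we get

$$v_j(a,c)+v_j(b,c')\ge\Gamma(\delta)+\Gamma(2\ell)\ge2\Gamma(\ell).$$

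The last step holds because $2\Gamma(\ell)-\Gamma(2\ell)\le2\varepsilon\ell^2\le2R\delta^2\le\delta/2\le\Gamma(\delta)$. This is a contradiction.

Next, $\mathcal T$ connects $Y\setminus e$. The cycle with step $\chi(\zeta_{34})$ passes through all of $Y$, since $p$ is prime. Each $y\in e$ can be bypassed along the path

$$y+\chi(\zeta_{43}),\quad y+\chi(\zeta_{53}),\quad y+\chi(\zeta_{54}),\quad y+\chi(\zeta_{34}).$$

This path avoids $e$ by injectivity, so its edges lie in $\mathcal T$. Hence $\mathcal T\cup\{\tau_0,e\}$ connects $Y$.

Set $C_0(e,\tau)=1/(|\mathcal T|+\frac12)$ for $\tau\in\mathcal T\cup\{\tau_0\}$, and $C_0(e,\tau)=0$ otherwise. Since $v_j$ is constant on $S_I$, we have $\Phi_{C_0}(v_j)(e)=v_j(e)$ for every $j$. □

### C.2 Proof of Theorem 3

It suffices to treat $\varepsilon\le1/2$ and to prove all bounds with an absolute constant times $\sqrt\varepsilon$ in place of $\varepsilon$.

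*The coupling.* Take $Y,q,v_j,C_0$ from Lemma 3. Choose a measurable map $m\mapsto y(m)$ with $q(y(m))$ within $\varepsilon$ of $m$. Let $\mu^0$ be the image of $\nu_1\otimes\dots\otimes\nu_k$ under this map. By Corollary 1, each $v_j$ is fixed by a full program $C_j$.

Apply Theorem 2 to $\mathcal C=\{C_0,\dots,C_k\}$ and $\mathcal V=\{v_1,\dots,v_k\}$. Put $\pi=\pi_{C_0}$ and $\pi_j=\pi_{C_j}$. Let $d^j$ be the pair (5) for $v_j$. It is an eigen-pair of $\pi$, and $1-\varepsilon\le\lambda^2\le1$.

*Part (c).* For $0<t\le1$, the program $(1-t)C_0+tC_j$ is full and fixes $v_j$. The rows and the eigenvalue do not depend on $t$, so neither does the pair (5). Corollary 1 gives the claim.

*Part (a).* Fix $j$ and write $d=d^j$. Theorem 2(d) gives $\|\varphi_x-\delta_{z(x)}\|_{v_j}\le\varepsilon$. Consequently

$$d_X^2\le2,\qquad|d_X^2(x,x')-v_j(z(x),z(x'))|\le4\varepsilon.\tag{20}$$

Relate $y\in Y$ to $m\in M_j$ when the $j$-th coordinate of $q(y)$ is within $\varepsilon$ of $m$. This is a correspondence that distorts squared distances by at most $3\varepsilon$. Its composition with $z$ distorts them by at most $7\varepsilon$. Since $|\sqrt A-\sqrt B|\le\sqrt{|A-B|}$, both Gromov–Hausdorff distances are $O(\sqrt\varepsilon)$.

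By the choice of $\mu^0$, some coupling of $\mu_Y$ and $\nu_j$ gives this correspondence mass at least $1-\varepsilon$. It lifts to a coupling of $\mu_X$ and $\nu_j$, because $z_*\mu_X=\mu_Y$. All distances are at most $\sqrt2$, so both Gromov–Wasserstein distances are $O(\sqrt\varepsilon)$ as well.

*Part (b).* By Theorem 2(d), $\psi_y$ gives mass at least $1-\varepsilon$ to $z^{-1}(y)$. With (20) this yields $\rho(x,z(x))^2\le6\varepsilon$ for every $x$. Hence $\rho^Y_{\max}\le\sqrt{6\varepsilon}$. The triangle inequality through $\psi_{z(x)}$ gives $d_X(x,\iota(z(x)))\le2\sqrt{6\varepsilon}$, which bounds $\eta_Y$. The triangle inequality through $\iota(y)$ gives $\bar\sigma_Y\le\sqrt2\,\rho^Y_{\max}$.

For the rows we have $\mathcal W_2^{d_Y}(\varphi_x,\delta_{z(x)})\le\sqrt\varepsilon$. Since $z$ is onto, the same three steps apply. □

### C.3 Proof of Proposition 2

The space $(M,\sqrt r)$ splits into two nonempty compact parts at some distance $3\gamma>0$. Put $\varepsilon=\gamma/8$. By compactness there is an integer $m\ge2$ such that $(M,\sqrt r)$ does not contain $m$ points at mutual distance at least $\gamma/4$. Let $M'$ be the star with $m$ legs of length $1/2$.

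Suppose that an unlumpable coupling has eigen-pairs $d$ and $d'$ whose feature sides are within $\varepsilon$ of $(M,\sqrt r)$ and $(M',\sqrt{r'})$. Then $\operatorname{gap}(d_Y)\ge3\gamma-2\varepsilon\ge2\gamma$ and $\operatorname{diam}(d'_Y)\le2$. Theorem 1(c) gives $d_Y\ge\gamma\,d'_Y$.

The tips of the star correspond to $m$ features at mutual $d'_Y$-distance at least $1-2\varepsilon\ge1/2$. Their $d_Y$-distances are at least $\gamma/2$. They correspond in turn to $m$ points of $(M,\sqrt r)$ at mutual distance at least $\gamma/2-2\varepsilon=\gamma/4$. This contradicts the choice of $m$. □
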